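# SPARSE SHEARLET REPRESENTATIONS OF 3D DATA WITH SURFACE SINGULARITIES OF BOUNDED WILLMORE ENERGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that 3D shearlets remain essentially optimal when only the mean curvature of the surface of discontinuity is controlled. Let $f$ be a compactly supported function on $\mathbb R^3$ which is $C^2$ apart from a jump across a surface of bounded Willmore energy or, more generally, of bounded total mean curvature and bounded area ratios. Then, for every $\eta>0$, the approximation formed from the $N$ largest shearlet coefficients satisfies
$$\|f-f_N^S\|_2^2\le C_\eta\,N^{-1+\eta}.$$
The estimate is uniform in the genus, the number of components and the singularities of the surface, and the exponent $1$ is the best possible for the coefficient tails of any frame. The result is particular to dimension three. For sets in $\mathbb R^d$ with bounded total mean curvature and area ratios, adaptive coding gives the rate $N^{-2/(d-1)+\eta}$, but for $d\ge4$ no frame has coefficient tails decaying at this rate. For $3\le d\le6$ the best exponent for such tails is $3/(2d-3)$.

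**Key words.** Mean curvature, nonlinear approximation, shearlets, sparsity, varifolds, Willmore energy.

**AMS subject classifications.** 42C15, 42C40, 41A25, 49Q15

## 1. Introduction.

Directional multiscale systems were introduced to show that a fixed representation can compress geometric data as well as a method which first locates the geometry. In the plane this was established for $C^2$ edges by Candès and Donoho [5] with curvelets, and by Guo and Labate [10] with shearlets. For functions on $\mathbb R^3$ with a jump across a $C^2$ surface, Guo and Labate [11] proved
$$\|f-f_N^S\|_2^2\le C\,N^{-1}(\log N)^2,\tag{1.1}$$
and asked about more realistic boundaries. Kutyniok, Lemvig and Lim [15] obtained (1.1) for surfaces made of a bounded number of $C^2$ patches, using compactly supported shearlets. Flinth and Schäfer [9] transferred the exponent to a large family of other systems.

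These results assume a bounded number of charts, with pointwise control of their second derivatives. The interfaces in volumetric data, such as membranes, foams and capillary surfaces, come with a different kind of information. What is controlled is the mean curvature $H$, typically through the Willmore energy $\int|H|^2$. This energy bounds neither the principal curvatures nor the topology: there are surfaces of every genus with uniformly bounded Willmore energy [14]. To our knowledge, the only uniform rate in the literature for a fixed representation of such data is the wavelet rate $N^{-1/2}$, which uses only the finiteness of the area.

Our main result is that control of the mean curvature is enough. If the surface lies in the unit cube and has bounded Willmore energy, or just bounded total mean curvature and bounded area ratios, then
$$\|f-f_N^S\|_2^2\le C_\eta\,N^{-1+\eta}\qquad\text{for every }\eta>0.\tag{1.2}$$
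The surface may have creases, junctions, tangent sheets and arbitrarily many small handles. The shearlet system is the usual one.

We also show that three is the last dimension in which a fixed frame keeps up with adaptive methods on sets with bounded total mean curvature and area ratios. In $\mathbb R^4$, for example, adaptive coding achieves the exponent $2/3$, while the best exponent for the coefficient tails of a frame is $3/5$.

The main step is a uniform estimate saying that such surfaces are, on average, flat to almost second order. The closest earlier results are the tilt decay theorems of Brakke [3] and Schätzle [20], and Menne's theorem [17] that integral varifolds of bounded first variation are $C^2$ rectifiable. For stationary varifolds, $C^\infty$ rectifiability is proved in [4] and almost everywhere regularity is announced in [19]. These statements describe one surface near almost every point. For (1.2) we need a bound at each scale, uniform over the class, which includes the regions where sheets meet.

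**Remark.** Estimate (1.2) has a factor $N^\eta$ where (1.1) has a logarithm. It extends the optimal exponent to a much larger class, but it does not improve (1.1) for $C^2$ surfaces.

**1.1. Outline.** Section 2 describes the frames. Section 3 states the main results and reduces them to a geometric theorem and a single-scale estimate, both proved in Section 4. Section 5 contains the lower bounds and the comparison with adaptive methods.

## 2. The shearlet representation.

Throughout, $d\ge3$ and $n=d-1$. With a scale $j\ge0$ we associate
$$R=2^{2j},\qquad \lambda=2^{-\lfloor 2aj\rfloor},\qquad V=\lambda^n/R\asymp R^{-2d/3},\qquad\text{where } a=\frac{2d-3}{3d-3}.$$
The frame elements at this scale are plates of thickness $1/R$, width $\lambda$ and volume $V$. For $d=3$ we have $\lambda=2^{-j}$, the parabolic scaling of [11]. For $d\ge4$ the scaling is of the hybrid type considered in [15, 9].

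By a *shearlet frame* we mean a Parseval frame $\{\psi_\mu:\mu\in\mathcal I\}$ of $L^2(\mathbb R^d)$ of the following form. It contains coarse-scale elements with $\sum_k|\psi_{-1,k}|\le C$. Its other elements $\psi_{j,\ell,k}$, $j\ge0$, are associated with unit vectors $e=e_{j,\ell}$ so that:

- **(F1)** $\hat\psi_{j,\ell,k}$ is supported where $C^{-1}R\le|\xi|\le CR$ and $|\xi-(\xi\cdot e)e|\le C/\lambda$;
- **(F2)** a spherical cap of radius $1/(\lambda R)$ contains $e_{j,\ell}$ for at most $C$ values of $\ell$;
- **(F3)** $\sum_k|\psi_{j,\ell,k}(x)|\le CV^{-1/2}$ and $\|\psi_{j,\ell,k}\|_1\le CV^{1/2}$.

We write $\mathcal I_j$ for the indices at scale $j$. When $d=3$, these are the support and localization properties of the smooth shearlets in [11, Sec. 2].

Such frames exist in every dimension, by the construction in [11, Sec. 5.2]. Take smooth $\hat\Phi,W$ supported in $[-1,1]^d$, with $W=0$ near the origin and $\hat\Phi^2+\sum_{j\ge0}W^2(2^{-2j}\cdot)=1$. Let $\phi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Consider the directional windows
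$$\prod_{i<d}\phi(\lambda R\,\xi_i/\xi_d-\ell_i),\qquad \ell_i\in\mathbb Z,\quad|\ell_i|\le\lambda R,$$
together with their analogues for the other coordinate axes. Divide each by the square root of the sum of all their squares, and multiply by $W(\xi/R)$. The result is supported in a sheared box such as $\{|\xi_d|\le R,\ |\xi_i-\ell_i\xi_d/(\lambda R)|\le1/\lambda\}$, and its derivatives are uniformly bounded in the coordinates of that box. Multiplying each window, and $\hat\Phi$, by the orthonormal Fourier basis of its box gives the functions $\hat\psi_\mu$.

**2.1. Significance.** The following heuristic explains the role of dimension three. A plate of thickness $1/R$ and width $s$, with $1/R\le s\le R^{-1/2}$, has about $1/(s^2R)$ significant coefficients, each of size $s^2$. Their sum is $1/R$, whatever the value of $s$. The coefficients at one scale therefore have bounded $\ell^1$ norm as soon as the surface can be resolved by about $R$ plates, even if their widths are very different.

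For the graph of a function whose Laplacian is a finite measure, linear potential theory gives such a resolution up to logarithmic factors. We have to obtain it for surfaces which are not graphs.

## 3. Main Results.

We describe surfaces as integral varifolds [1]. Thus a *surface* is a Radon measure $\sigma=\vartheta\,\mathcal H^n|_\Sigma$ on $\mathbb R^d$, where $\Sigma$ is countably $n$-rectifiable and $\vartheta$ takes positive integer values. Let $\nu$ be a unit normal, defined almost everywhere up to sign, and put
$$\nabla^\Sigma\phi=\nabla\phi-(\nu\cdot\nabla\phi)\nu,\qquad \operatorname{div}_\Sigma X=\sum_ie_i\cdot\nabla^\Sigma X_i .$$
The *curvature measure* $\kappa$ is the least measure such that
$$\Big|\int\operatorname{div}_\Sigma X\,d\sigma\Big|\le\int|X|\,d\kappa,\qquad X\in C^1_c(\mathbb R^d;\mathbb R^d).\tag{3.1}$$
For a closed smooth surface, $\kappa=|H|\sigma$. A crease contributes a measure along the crease, with density comparable to its angle.

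Let $\mathcal V(A)$ be the class of surfaces for which $\kappa$ is locally finite and the area ratios are at most $A$:
$$\sigma(B(x,r))\le Ar^n\qquad\text{for all }x\text{ and }r.$$
Let $\mathcal S_d(A)$ be the class of sets $E\subset[0,1]^d$ of finite perimeter such that $|D\chi_E|\le\sigma$ for some $\sigma\in\mathcal V(A)$ which is supported in $[0,1]^d$ and has $\kappa(\mathbb R^d)\le A$. Finally, let $\mathcal F_d(A)$ consist of the functions
$$f=f_0+f_1\chi_E,\qquad E\in\mathcal S_d(A),\quad \operatorname{supp}f_i\subset[-1,2]^d,\quad\|f_i\|_{C^2}\le A.$$

For $d=3$, a Willmore bound implies both conditions on the surface. Indeed, suppose that $\sigma$ is supported in the unit cube, $\kappa=|H|\sigma$ and $\int|H|^2d\sigma\le \mathcal W$. Simon's monotonicity inequality ([21]; for varifolds, [16, Appendix]) states that
$$r^{-2}\sigma(B(x,r))\le C\big(\varrho^{-2}\sigma(B(x,\varrho))+\mathcal W\big),\qquad r\le\varrho.$$
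Letting $\varrho\to\infty$ bounds the area ratios by $C\mathcal W$. The Cauchy–Schwarz inequality then gives $\kappa(\mathbb R^3)\le C\mathcal W$.

The classes also contain polyhedra and sets with $C^2$ boundary. They are closed under unions, intersections and differences, with the constants $A$ adding, regardless of how the boundaries meet.

THEOREM 3.1. *Let $\{\psi_\mu\}$ be a shearlet frame of $L^2(\mathbb R^d)$. For every $A>0$ and every $p>p_d:=2-3/d$,*
$$\sup_{f\in\mathcal F_d(A)}\ \sum_{\mu}|\langle f,\psi_\mu\rangle|^p<\infty.$$
*In particular, for $d=3$ this holds for every $p>1$.*

Let $f_N^S$ be the part of the expansion $\sum\langle f,\psi_\mu\rangle\psi_\mu$ with the $N$ largest coefficients. For a Parseval frame, $\|f-f_N^S\|_2^2$ is at most the sum of the squares of the omitted coefficients, which we call the *coefficient tail*. An $\ell^p$ bound with $p<2$ makes this tail $O(N^{1-2/p})$. Hence we obtain:

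THEOREM 3.2. *For $f\in\mathcal F_d(A)$ and $\eta>0$,*
$$\|f-f_N^S\|_2^2\le C\,N^{-3/(2d-3)+\eta},$$
*where $C$ depends only on $d$, $A$, $\eta$ and the frame. For $d=3$ this is (1.2).*

**3.1. Arguments and constructions.** Constants $C,c$ may depend on $d$, $A$ and the frame. Further dependence is shown by subscripts. We write $B_r=B(0,r)$, and use $D_r$, $D(z,r)$ for balls in $\mathbb R^n$. Put
$$M=\lceil2^nA/|D_1|\rceil.$$
For dyadic $s\le1$, let $\mathcal Q(s)$ be the family of dyadic cubes of side $s$. For such a cube $Q$, with center $x_Q$, let $r_Q=d\cdot s$ and $B_Q=B(x_Q,r_Q)$.

THEOREM 3.3. *Let $E\in\mathcal S_d(A)$, $\eta>0$, and let $s\le1$ be dyadic. There are functions $g_Q$, $Q\in\mathcal Q(s)$, each equal to $0$ or $1$ plus a signed sum of at most $M$ indicators of half-spaces, such that*
$$\sum_{Q\in\mathcal Q(s)}\|\chi_E-g_Q\|_{L^1(3B_Q)}\le C_\eta\,s^{2-\eta}.$$
*All but $Cs^{-n}$ of the $g_Q$ are constant.*

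THEOREM 3.4. *For $f\in\mathcal F_d(A)$, $j\ge0$ and $\eta>0$,*
$$\sum_{\mu\in\mathcal I_j}|\langle f,\psi_\mu\rangle|^{p_d}\le C_\eta\,2^{\eta j}.$$

**Proof of Theorem 3.1.** The coarse-scale coefficients have $\ell^1$ norm at most $C\|f\|_1$. By (F3), those at scale $j$ are bounded by $CV^{1/2}\le C2^{-2j}$. Hence, by Theorem 3.4, scale $j$ contributes at most $C_{p,\eta}2^{-2j(p-p_d)}2^{\eta j}$. This is summable for $\eta=p-p_d$. □

## 4. Proofs of Main Theorems.

**4.1. Stacks of planes.** Put $n'=n/(n-1)$ and $q=1+1/n$, so that $1<q<n'\le 2$. We use the Sobolev inequality for integral varifolds [1, Sec. 7], [18]: for Lipschitz $\phi\ge0$ with compact support,
$$\|\phi\|_{L^{n'}(\sigma)}\le C_1\Big(\int|\nabla^\Sigma\phi|\,d\sigma+\int\phi\,d\kappa\Big),\tag{4.1}$$
where $C_1$ depends only on $d$. We need the following standard localization.

LEMMA 4.1. *There is $c_0>0$ with the following property. If $\phi:B_{r+1}\to[0,1]$ is Lipschitz and $\sigma(B_{r+1}\cap\{\phi>0\})\le c_0$, then*
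$$\|\phi\|_{L^{n'}(B_r,\sigma)}\le C\Big(\int_{B_{r+1}}|\nabla^\Sigma\phi|\,d\sigma+\kappa(B_{r+1})\Big).$$

**Proof.** For almost every $t\in(0,1)$ we may define
$$h(t)=\kappa(B_{r+1})-\frac d{dt}\int_{B_{r+1}\cap\{\phi>t\}}|\nabla^\Sigma\phi|\,d\sigma,\qquad m(\varrho)=\sigma(B_\varrho\cap\{\phi>t\}).$$
Apply (4.1) to $\zeta\min\{1,(\phi-t)_+/\epsilon\}$, with $\zeta$ a radial cutoff. Let $\epsilon\to0$, and then let $\zeta$ tend to the indicator of $B_\varrho$. This gives $m^{1/n'}\le C_1(h(t)+m')$ almost everywhere on $(r,r+1)$.

If $m(r)^{1/n'}>2C_1h(t)$, then $(m^{1/n})'\ge1/(2nC_1)$ on this interval, which is impossible for $c_0<(2nC_1)^{-n}$. Thus $m(r)^{1/n'}\le2C_1h(t)$. Integrate in $t$ and use Minkowski's inequality. □

A *stack* for $B(x,r)$ is a union $\mathcal P$ of at most $M$ hyperplanes, possibly none, which are pairwise disjoint in $B(x,100r)$. For $\sigma\in\mathcal V(A)$ define the *excess*
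$$\beta(x,r)=\inf_{\mathcal P}\Big(r^{-n}\int_{B(x,8r)}\min\{1,\operatorname{dist}(y,\mathcal P)/r\}^q\,d\sigma(y)\Big)^{1/q}.$$
For a cube $Q$ we put $\beta(Q)=\beta(x_Q,r_Q)$ and $\tilde\kappa(Q)=r_Q^{1-n}\kappa(21B_Q)$. These quantities and the class $\mathcal V(A)$ are invariant under rescaling, and $\beta\le C$.

Suppose now that
$$\beta(0,1)<b,\qquad\kappa(B_8)\le b.\tag{4.2}$$
Choose a stack which realizes the first inequality. Discard the planes which miss $B_9$; this does not change the integrand. If none is left, add a plane through the origin. Call the planes $P_i$, and let $\rho$ be the distance to their union. Since $\rho\le17$ on $B_8$,
$$\|\rho\|_{L^q(B_8,\sigma)}\le17b.\tag{4.3}$$

We embed the stack in a foliation by planes. Rotate so that one plane is horizontal. By disjointness in $B_{100}$, every other plane makes with it an angle of sine at most $18/91$. Hence $P_i=\{y_d=a_i+v_i\cdot y'\}$ with $|v_i|\le1/4$. These graphs are disjoint over $D_{10}$, so $|v_i-v_{i'}|\le|a_i-a_{i'}|/10$.

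Choose a smooth $v:\mathbb R\to\mathbb R^n$ with $v(a_i)=v_i$, $|v|\le1/4$ and $|v'|\le1/9$. The equation
$$y_d=\tau+v(\tau)\cdot y'$$
defines a smooth function $\tau$ on $B_8$. With $\omega=1+v'(\tau)\cdot y'\in[1/9,2]$, we have
$$U:=(-v(\tau),1)=\omega\nabla\tau,\qquad|\tau-a_i|\asymp\operatorname{dist}(\cdot,P_i)\quad\text{on }B_8.\tag{4.4}$$
Let $Y=\{a_i\}$.

LEMMA 4.2. *Under (4.2), for every interval $I$,*
$$\int_{B_7}|\nabla^\Sigma\tau|\,d\sigma\le Cb,\qquad\int_{B_7\cap\{\tau\in I\}}|\nabla^\Sigma\tau|^2\,d\sigma\le Cb\,|I|.$$

**Proof.** Let $\zeta\in C_c^\infty(B_8)$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B_7$, and put $T=\int\zeta|\nabla^\Sigma\tau|\,d\sigma$. Let $w\ge0$ be continuous and integrable, and let $W(t)=\int_{-\infty}^tw$. For $X=\zeta^2W(\tau)U$,
$$\operatorname{div}_\Sigma X=\zeta^2w(\tau)\,\omega|\nabla^\Sigma\tau|^2+\zeta W(\tau)\big(2\omega\nabla\zeta-\zeta\,(v'(\tau),0)\big)\cdot\nabla^\Sigma\tau .$$
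Thus (3.1) gives
$$\int\zeta^2w(\tau)|\nabla^\Sigma\tau|^2\,d\sigma\le C\|w\|_1(T+b).\tag{4.5}$$
Take $w(t)=(1+\operatorname{dist}(t,Y)/b)^{-q}$. Then $\|w\|_1\le Cb$, and $\int_{B_8}w(\tau)^{-1}d\sigma\le C$ by (4.3) and (4.4). The Cauchy–Schwarz inequality gives $T^2\le Cb(T+b)$, so $T\le Cb$. The second estimate now follows from (4.5), with $w$ approximating $\chi_I$ from above. □

**4.2. Analysis of nearly flat surfaces.** We first prove a lemma about functions which stay close to an ordered family of affine functions.

LEMMA 4.3. *Let $2\le r'<r\le3$, and let $L_1\le\dots\le L_I$ be affine functions on $D_{10}$. Suppose that $u\in L^1(D_r)$ satisfies $\Delta u\ge-\gamma$, where $\gamma$ is a positive measure, and that*
$$\gamma(D_r)+\big\|\min_i|u-L_i|\big\|_{L^1(D_r)}\le1.$$
*Then, for some $i$,*
$$\|u-L_i\|_{L^1(D_{r'})}+|\Delta u|(D_{r'})\le C_{I,r,r'}.$$

**Proof.** After adding the Newtonian potential of $\gamma$ and dividing by a constant, we may assume that $u$ is subharmonic. The bound for $\Delta u$ then follows from the $L^1$ bound on a slightly larger ball. We prove the latter by induction on $I$, the case $I=1$ being trivial.

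Let $\delta=\min_i|u-L_i|$ and $r'<r_1<r_2<r$. The subharmonic function $(u-L_I)_+$ is at most $\delta$. Hence $h=L_I+C_2-u$ is nonnegative and superharmonic on $D_{r_2}$ for a suitable constant $C_2$. Let $m$ be its essential infimum on $D_{r_1}$. The weak Harnack inequality gives $\int_{D_{r_1}}h\le Cm$. We are therefore done unless $m$ exceeds a large constant.

In that case $|u-L_I|\ge m/2$ on $D_{r_1}$. By Chebyshev's inequality, there is a set of positive measure in $D_{r_1}$ where $h\le Cm$ and $\delta\le C$. At its points the nearest affine function is not $L_I$, so $L_I-L_{I-1}\le Cm$ there. This difference is affine and nonnegative on $D_{10}$, so it is at most $Cm$ throughout $D_3$. Consequently $|u-L_{I-1}|\le C|u-L_I|$ on $D_{r_1}$. We may discard $L_I$ and apply the induction hypothesis on $D_{r_1}$. □

Let $\theta<10^{-3}$ be dyadic. The *children* of $Q\in\mathcal Q(s)$ are the $\theta^{-d}$ cubes $Q'\in\mathcal Q(\theta s)$ contained in it.

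PROPOSITION 4.4. *There is $C_0$, depending only on $d$ and $A$, such that for each $\theta$ there is $\epsilon\in(0,1)$ with the following property. If $\sigma\in\mathcal V(A)$, $\beta(Q)<b\le\epsilon$ and $\tilde\kappa(Q)\le\epsilon b$, then*
$$\theta^{n-1}\sum_{Q'\text{ child of }Q}\beta(Q')\le C_0\,b\log(1/\theta).$$

**Proof.** Normalize so that $B_Q=B_1$. The centers of the children form a fixed $(\theta/d)$-separated set $\mathcal X\subset B_1$. Consider any sequence $\sigma_k\in\mathcal V(A)$ with
$$\beta_k(0,1)<b_k\to0,\qquad\kappa_k(B_8)/b_k\to0.$$
Arguing by contradiction, it suffices to show that, along a subsequence,
$$\limsup_k\ b_k^{-1}\theta^{n-1}\sum_{x\in\mathcal X}\beta_k(x,\theta)\le C\log(1/\theta),\tag{4.6}$$
with $C$ independent of $\theta$ and of the sequence. We pass to subsequences freely and usually omit $k$. Constants implied by $O(\cdot)$ may depend on $\theta$ and on the sequence, but constants $C$ do not.

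*Step 1: the limit equations.* Choose $P_i$, $a_i$ and $\tau$ as in Section 4.1. We may assume that the number of planes is fixed, that they converge, and that each ratio $|a_i-a_{i'}|/b$ converges in $[0,\infty]$. Planes for which this limit is finite form a *cluster*. By (4.4), for fixed $K$ and large $k$, the $Kb$-neighborhoods of different clusters are disjoint in $B_8$. Call a cluster *relevant* if its limit plane meets $\overline{B_3}$.

Fix a relevant cluster and a plane $P_i$ in it. Use Euclidean coordinates, converging with $k$, in which $P_i=\{y_d=0\}$ and the origin is the point of $P_i$ nearest to the old origin. The balls $B_r$ keep their old meaning. For fixed $K$ and large $k$, the set $D_4\times[-Kb,Kb]$ lies in $B_7$. Under the map
$$\Pi(y)=(z,t)=(y',y_d/b),$$
the planes of the cluster converge to graphs of affine functions $L_1\le\dots\le L_I$ on $D_{10}$.

Let $g=(g',g_d)=\nabla^\Sigma y_d$, so that $g_d=|g|^2=|\nu'|^2$. The field $U$ differs by at most $C|y_d|$ from a constant normal to $P_i$ of length at least one. Therefore
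$$|g|\le C(|\nabla^\Sigma\tau|+|y_d|).\tag{4.7}$$
By Lemma 4.2, the images under $\Pi$ of the measures $\sigma$, $b^{-1}g'\sigma$ and $b^{-2}|g|^2\sigma$ are locally bounded on $\Omega=D_4\times\mathbb R$. Let $\mathbf m,\mathbf p,\mathbf e$ be their weak limits.

The masses of the measures $\mathbf m$, summed over the relevant clusters, total at most $8^nA$. From (4.3), (4.7) and Lemma 4.2,
$$\int\min_i|t-L_i(z)|^q\,d\mathbf m\le C,\tag{4.8}$$
$$\mathbf e(\{|t|<K\})\le CK+C\int_{|t|\le K}t^2\,d\mathbf m=CK+o(K)\qquad(K\to\infty).\tag{4.9}$$
The last equality holds because $\int|t|^qd\mathbf m<\infty$. By the Cauchy–Schwarz inequality,
$$\Big|\int\varphi\cdot d\mathbf p\Big|^2\le\int|\varphi|\,d\mathbf m\int|\varphi|\,d\mathbf e,\qquad\varphi\in C_c(\Omega;\mathbb R^n).\tag{4.10}$$
Thus $|\mathbf p|(\{K<|t|<4K\})=O(K^{(1-q)/2})$, and $\mathbf p$ is a finite measure.

For $\varphi\in C_c^1(\Omega)$, $\Phi=\varphi\circ\Pi$ and $\alpha\le n$,
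$$\operatorname{div}_\Sigma(\Phi e_\alpha)=\partial_\alpha\varphi-\nu_\alpha\,\nu'\cdot\nabla_z\varphi+\frac{g_\alpha}b\,\partial_t\varphi,\qquad
\frac1b\operatorname{div}_\Sigma(\Phi e_d)=\frac{g'}b\cdot\nabla_z\varphi+\frac{|g|^2}{b^2}\,\partial_t\varphi .$$
Since $\kappa(B_8)=o(b)$, passing to the limit in (3.1) gives
$$\nabla_z\mathbf m+\partial_t\mathbf p=0,\qquad\operatorname{div}_z\mathbf p+\partial_t\mathbf e=0.\tag{4.11}$$

*Step 2: the limit has finitely many sheets.* We use the argument of Allard's strong constancy lemma [2]. For $\varphi\ge0$ as above, let
$$G_k(z)=\sum_{y\in\Sigma_k,\ y'=z}\vartheta_k(y)\,\Phi(y).$$
The area formula gives $\int G_k\chi\,dz=\int\Phi\,\chi(y')\,|\nu_d|\,d\sigma$. Now test (3.1) with $\Phi\,\chi(y')\,e_\alpha$. We have $\int|\nabla^\Sigma\Phi|\,d\sigma=O(1)$, $1-|\nu_d|\le|g|^2$ and $\int\Phi|g|^2d\sigma=O(b^2)$. It follows that
$$\nabla G_k=\mathbf a_k+\operatorname{div}\mathbf b_k,$$
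where $\mathbf a_k$ and $\mathbf b_k$ are vector and matrix measures on a fixed compact set, with masses $O(1)$ and $O(b^2)$.

Let $\Gamma$ be the fundamental solution of the Laplacian on $\mathbb R^n$. Then $G_k=G_k'+G_k''$, where $G_k'=\nabla\Gamma*\mathbf a_k$ is precompact in $L^1_{\rm loc}$. The locally integrable functions $G_k''=\nabla^2\Gamma*\mathbf b_k$ tend to zero as distributions. They also tend to zero in measure, by the weak type $(1,1)$ inequality applied to mollifications of $\mathbf b_k$. Since $G_k\ge0$, their negative parts are dominated by $|G_k'|$, and so tend to zero in $L^1_{\rm loc}$. Testing with nonnegative cutoffs shows the same for the positive parts. Hence $(G_k)$ is precompact in $L^1$.

Apply this to a countable dense family of $\varphi$, with almost everywhere convergence along a diagonal subsequence. For almost every $z$, the counting measures on the fibers converge vaguely to an integer-valued measure $\mathbf m_z$, and $\mathbf m=\mathbf m_z\,dz$. Test the first equation in (4.11) with $\chi(z)\phi(t/K)$ and let $K\to\infty$. Since $\mathbf p$ is finite, $\mathbf m_z(\mathbb R)$ is a constant $J\ge0$. Thus
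$$\mathbf m_z=\sum_{l=1}^J\delta_{u_l(z)},\qquad u_1\ge\dots\ge u_J,\quad u_l\in L^q(D_4).$$
The sum of the numbers $J$ over the relevant clusters is at most $8^nA/|D_4|\le M$.

*Step 3: each sheet has a measure as its Laplacian.* Assume $J\ge1$, and put $S_l=u_1+\dots+u_l$. We claim that
$$\Delta S_l\ge-\gamma\quad\text{on }D_3,\qquad\gamma(D_3)\le C,\tag{4.12}$$
for a positive measure $\gamma$. The computation is analogous to Kiselman's minimum principle [13]. Measure-valued limits of stationary graphs are also used in [12].

Convolve $\mathbf m,\mathbf p,\mathbf e$ with a mollifier in $z$ and a Gaussian in $t$, both of small width $h$. We obtain smooth solutions $m^h>0$, $p^h$, $e^h\ge0$ of (4.11) on $D_3\times\mathbb R$. By (4.10), $|p^h|^2\le m^he^h$. The functions $(1+|t|)m^h$ and $p^h$, and their $z$-derivatives, are integrable in $t$. By (4.11), the limits $e^h(z,\pm\infty)$ exist. By (4.9) and Fatou's lemma,
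$$\int_{D_3}e^h(z,+\infty)\,dz\le C.$$

For $l<J$, define $t_l(z)$ by $\int_{t_l}^\infty m^h\,dt=l$, and put $S_l^h=\int_{t_l}^\infty t\,m^h\,dt$. The first equation in (4.11) gives
$$\nabla t_l=\frac{p^h}{m^h}(z,t_l),\qquad\nabla S_l^h=\int_{t_l}^\infty p^h\,dt.$$
The second equation then gives
$$\Delta S_l^h=\Big(e^h-\frac{|p^h|^2}{m^h}\Big)(z,t_l)-e^h(z,+\infty)\ge-e^h(z,+\infty).$$
For $l=J$, take $t_l=-\infty$; then $\Delta S_J^h=e^h(z,-\infty)-e^h(z,+\infty)$.

We have $S_l(z)=\inf_c\big(lc+\int(t-c)_+\,d\mathbf m_z\big)$, and the same formula holds for $S_l^h$ with $m^h\,dt$. Continuity of translations in $L^1$ therefore gives $S_l^h\to S_l$ in $L^1(D_3)$. This proves (4.12).

Apply Lemma 4.3 successively to $u_1,\dots,u_J$, on balls whose radii decrease from $3$ to $2$ in $M$ equal steps. Its hypotheses hold up to constants, by (4.8) and the inequality $\Delta u_l\ge-\gamma-\sum_{i<l}|\Delta u_i|$. We conclude that on $D_2$ each $u_l$ is the sum of an affine function, a harmonic function of $L^1$ norm at most $C$, and the potential of a measure $\gamma_l$ with $|\gamma_l|(D_2)\le C$.

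For $|z|\le1$, put
$$o(z)=\theta^2+\sum_{l=1}^J\ \inf_{\Lambda\text{ affine}}\Big(\theta^{-n}\int_{D(z,200\theta)}|u_l-\Lambda|^q\Big)^{1/q}.$$
For the function $\Gamma(\cdot-w)$, such an infimum is at most $C\theta^2(\theta+|z-w|)^{-n}$. This follows from Taylor's formula if $|z-w|>400\theta$, and otherwise from scaling, since $\Gamma\in L^q_{\rm loc}$. By Minkowski's inequality,
$$o(z)\le C\theta^2+C\sum_l\int\frac{\theta^2\,d|\gamma_l|(w)}{(\theta+|z-w|)^n}.$$
Write $x=(x',x_d)$ in the limiting coordinates of the cluster. Since $\mathcal X$ is separated,
$$\sum_{x\in\mathcal X,\ |x_d|\le9\theta}o(x')\le C\theta^{2-n}\log(1/\theta).\tag{4.13}$$

*Step 4: the new stacks.* Fix $x\in\mathcal X$. For each relevant cluster with $J\ge1$, let $\Lambda_l$ be the minimizers in $o(x')$. The subharmonic function $(\Lambda_{l+1}-\Lambda_l)_+$ is at most $|u_l-\Lambda_l|+|u_{l+1}-\Lambda_{l+1}|$. Hence it is less than $C_3\,o(x')$ on $D(x',101\theta)$, and there the functions
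$$\tilde\Lambda_l=\Lambda_l-l\,C_3\,o(x')$$
are strictly ordered.

Let $\mathcal P^x$ be the union, over all these clusters, of the planes $y_d=b\tilde\Lambda_l(y')$. There are at most $M$ of them. Those from different clusters lie in slabs which are disjoint in $B_8$. So $\mathcal P^x$ is a stack for $B(x,\theta)$ when $k$ is large.

We claim that
$$F_k=b^{-1}\min\{\theta,\operatorname{dist}(\cdot,\mathcal P^x)\}\quad\text{is bounded in }L^{n'}(B_2,\sigma_k).\tag{4.14}$$
Let $Y^*\subset Y$ correspond to the relevant clusters with $J\ge1$, and put
$$\phi=\big(\min\{1,\operatorname{dist}(\tau,Y^*)\}-K_0b\big)_+ .$$
By (4.3), we can fix $K_1$ with $\sigma(B_3\cap\{\rho>K_1b\})\le c_0/2$. For large $k$, every other point of $B_3$ is within $K_1b$ of a relevant cluster. The measure of the points near clusters with $J=0$ tends to zero, since $\mathbf m=0$ for these clusters. At the remaining points $\phi=0$, provided $K_0$ is a large multiple of $K_1$. Lemmas 4.1 and 4.2 now give $\|\phi\|_{L^{n'}(B_2,\sigma)}\le Cb$. Since $bF_k\le C\phi+O(b)$ on $B_2$, the claim follows.

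As $q<n'$, (4.14) shows that sets of small $\sigma_k$-measure contribute uniformly little to $\int F_k^q\,d\sigma_k$. This applies to $\{\rho>Kb\}$, whose measure is at most $CK^{-q}$, and to the neighborhoods of the clusters with $J=0$. Near any other relevant cluster, $F_k\le\min_l|t-\tilde\Lambda_l(z)|$, and we can use the weak convergence to $\mathbf m$. Letting $k\to\infty$ and then $K\to\infty$, we obtain
$$\limsup_k\int_{B(x,8\theta)}F_k^q\,d\sigma_k\le\sum\sum_l\int_{D(x',9\theta)}|u_l-\tilde\Lambda_l|^q\le C\theta^n\sum o(x')^q .$$
Here the unlabelled sums run over the relevant clusters with $J\ge1$ and $|x_d|\le9\theta$. Hence $\limsup\beta_k(x,\theta)/b_k\le C\theta^{-1}\sum o(x')$. Summing over $x$ and using (4.13) gives (4.6). □

**4.3. Analysis of surfaces which are not flat.** Here we use a density drop argument of the kind developed by Cheeger and Naber [6]. Put
$$\Theta(x,r)=r^{-n}\int\big(1-|y-x|^2/r^2\big)_+^2\,d\sigma(y),\qquad\Theta(Q)=\sup_{x\in Q}\Theta(x,20r_Q)\in[0,A].$$

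LEMMA 4.5. *Every child $Q'$ of $Q$ satisfies $\Theta(Q')\le\Theta(Q)+C_\theta\tilde\kappa(Q)$. Moreover, given $\theta$ and $\epsilon$, there is $\delta>0$ with the following property. If $\beta(Q)\ge\epsilon/2$ and $C_\theta\tilde\kappa(Q)\le\delta$, then at most $C\theta^{1-n}$ children satisfy $\Theta(Q')>\Theta(Q)-\delta$.*

**Proof.** Normalize so that $B_Q=B_1$. Testing (3.1) with $(1-|y-x|^2/r^2)_+^2(y-x)$ gives
$$r\,\partial_r\Theta(x,r)\ge4r^{-n-2}\int\Big(1-\frac{|y-x|^2}{r^2}\Big)_+\big(\nu\cdot(y-x)\big)^2d\sigma-r^{1-n}\kappa(B(x,r)).$$
Integrating over $20\theta\le r\le20$, we find for $x\in Q$ that
$$\Theta(x,20)-\Theta(x,20\theta)\ge c\int_{B_8}\big(\nu\cdot(y-x)\big)^2d\sigma-C_\theta\tilde\kappa(Q).$$
This proves the first assertion. It also shows that each child counted in the second assertion contains a point $x$ at which the last integral is at most $C\delta$.

It suffices to show that all these points lie within $\theta$ of an affine subspace of dimension $n-1$. Otherwise we can select $x_0,\dots,x_n$ among them, each at distance at least $\theta$ from the affine span of its predecessors. Let $P$ be the hyperplane through them, and put $h(y)=\max_i|\nu\cdot(y-x_i)|$.

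Since $|\nu\cdot(x_i-x_0)|\le2h$, the component of $\nu$ parallel to $P$ has length at most $C'_\theta h$. So $\nu$ is within $2C'_\theta h$ of a unit normal to $P$. Together with $|\nu\cdot(y-x_0)|\le h$, this gives $\operatorname{dist}(y,P)\le C''_\theta h(y)$ almost everywhere in $B_8$. Hence $\beta(Q)\le CC''_\theta\delta^{1/2}$, a contradiction for small $\delta$. □

**4.4. Proof of Theorem 3.3.** Let $\sigma$ be a surface associated with $E$. We first prove that
$$s^{n-1}\sum_{Q\in\mathcal Q(s)}\big(\beta(Q)+\tilde\kappa(Q)\big)\le C_\eta\,s^{-\eta}.\tag{4.15}$$
The terms $\tilde\kappa(Q)$ contribute at most $C\kappa(\mathbb R^d)$.

For the others, fix $\theta$ and take $\epsilon,\delta$ from Proposition 4.4 and Lemma 4.5. Put $L=\theta^{-2/\delta}$ and
$$\Psi(Q)=r_Q^{n-1}\min\{\beta(Q),\epsilon\}\,L^{\Theta(Q)}.$$
Choose $0<\kappa_0\le\epsilon^2/2$ so that $C_\theta\kappa_0\le\delta$ and $L^{C_\theta\kappa_0}\le2$. We claim that
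$$\sum_{Q'\text{ child of }Q}\Psi(Q')\le C_4\log(1/\theta)\,\Psi(Q)+C'_\theta\,\kappa(21B_Q),\tag{4.16}$$
with $C_4$ independent of $\theta$.

**Case 1: $\tilde\kappa(Q)>\kappa_0$.** The left side is at most $r_Q^{n-1}\theta^{-2}L^A$, which is absorbed by the last term.

In the other two cases, $L^{\Theta(Q')}\le2L^{\Theta(Q)}$ for every child.

**Case 2: $\tilde\kappa(Q)\le\kappa_0$ and $\beta(Q)<\epsilon/2$.** Apply Proposition 4.4 and let $b$ decrease to $\beta(Q)+\tilde\kappa(Q)/\epsilon$, which is less than $\epsilon$.

**Case 3: $\tilde\kappa(Q)\le\kappa_0$ and $\beta(Q)\ge\epsilon/2$.** Each of the at most $C\theta^{1-n}$ children in Lemma 4.5 has $\Psi(Q')\le4\theta^{n-1}\Psi(Q)$. There are at most $\theta^{-n-1}$ others, and each has $\Psi(Q')\le2\theta^{n-1}L^{-\delta}\Psi(Q)=2\theta^{n+1}\Psi(Q)$.

This proves (4.16). Let $\Psi_s$ be the sum of $\Psi$ over $\mathcal Q(s)$. Then
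$$\Psi_{\theta s}\le C_4\log(1/\theta)\,\Psi_s+C''_\theta.$$
Since $\sigma$ is supported in the unit cube, $\Psi_s$ is bounded in terms of $\theta$ for $\theta<s\le1$. Choose $\theta$ with $2\le C_4\log(1/\theta)\le\theta^{-\eta}$ and iterate. This gives $\Psi_s\le C_\eta s^{-\eta}$. As $\beta\le C\epsilon^{-1}\min\{\beta,\epsilon\}$, estimate (4.15) follows.

We now construct $g_Q$. Call $Q$ *light* if $\sigma(4B_Q)\le c_0r_Q^n$, and *heavy* otherwise. There are at most $Cs^{-n}$ heavy cubes. In both cases, normalize so that $B_Q=B_1$.

If $Q$ is light, Lemma 4.1 with $\phi=1$ gives $\sigma(B_3)\le C\tilde\kappa(Q)$. By the Poincaré inequality, there is a constant $g_Q\in\{0,1\}$ with
$$\|\chi_E-g_Q\|_{L^1(B_3)}\le C\sigma(B_3)\le C\tilde\kappa(Q).\tag{4.17}$$

If $Q$ is heavy, apply Section 4.1 with $b=\beta(Q)+\tilde\kappa(Q)+s$. The map $(z,t)\mapsto(z,t+v(t)\cdot z)$ is a uniformly bi-Lipschitz diffeomorphism of $D_3\times(-4,4)$ onto a set between $B_3$ and $B_7$. Let $u(z,t)$ be the pullback of $\chi_E$.

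The normal to $E$ is $\pm\nu$ almost everywhere on its reduced boundary. The component of $\nu$ along the level sets of $\tau$ has length $|\nabla^\Sigma\tau|/|\nabla\tau|$. Thus Lemma 4.2 and (4.3) give
$$\int d|D_zu|\le Cb,\qquad\int\operatorname{dist}(t,Y)\,d|D_tu|\le Cb.$$
By the first bound, $u$ is within $Cb$ in $L^1$ of its average $\bar u(t)$ over $D_3$.

On each component $I$ of $(-4,4)\setminus Y$, let $c_I$ be a one-sided limit of $\bar u$, from within $I$, at the point of $\bar I$ farthest from $Y$. Fubini's theorem gives
$$\int_I|\bar u-c_I|\,dt\le\int_I\operatorname{dist}(t,Y)\,d|D\bar u|.$$
By the second bound, $u$ is therefore within $Cb$ of a step function of $t$ which jumps only on $Y$. Rounding its values to $0$ or $1$ at most doubles the error. Since $\{\tau>a_i\}$ is the trace of a half-space, we obtain $g_Q$ of the required form with $\|\chi_E-g_Q\|_{L^1(B_3)}\le Cb$.

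Undoing the normalization multiplies each error by $r_Q^d$. By (4.15), the total error is at most $C_\eta s^{2-\eta}+Cs^{-n}s^{d+1}\le C_\eta s^{2-\eta}$. □

**4.5. Analysis of flat fragments.** Fix a large $j$. For a function or finite measure $F$, put
$$\|F\|_*=V^{-1/2}\sum_{\mu\in\mathcal I_j}|\langle F,\psi_\mu\rangle|.$$
A *bump at scale $s$* is a smooth function $w$, supported in a ball of radius $Cs$, with $|\partial^\gamma w|\le C_\gamma s^{-|\gamma|}$ for all $\gamma$.

LEMMA 4.6. *Let $w$ be a bump at scale $s\in[1/R,\lambda]$. For every hyperplane $P$, half-space $\mathbb H$ and integer $m\ge0$,*
$$\|F\|_*\le CR^d\|F\|_1,\qquad\|w\|_*\le C_m(sR)^{-m},\qquad\big\|w\,\mathcal H^n|_P\big\|_*\le CR,\qquad\|w\chi_{\mathbb H}\|_*\le C.$$

**Proof.** For $e=e_{j,\ell}$, write $\xi=(\xi\cdot e)e+\xi_\perp$. Let $\hat K_\ell$ be a fixed smooth cutoff in the variables $(\xi\cdot e/R,\lambda\xi_\perp)$, equal to one on the set in (F1) and vanishing when $|\xi\cdot e|/R$ is small. This is possible for large $j$. Then $\|K_\ell\|_1\le C$, and (F3) gives
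$$\|F\|_*\le CR\lambda^{-n}\sum_\ell\|F*K_\ell\|_1.\tag{4.18}$$
By (F2) there are at most $C(\lambda R)^n$ directions, which proves the first estimate.

Let $v$ be a unit vector with $|v\cdot e|\ge C_5/(\lambda R)$, where $C_5$ is large. In the rescaled variables, $\xi\cdot v/(R\,v\cdot e)$ is a linear form with bounded coefficients, bounded away from zero on the support of $\hat K_\ell$. Dividing $\hat K_\ell$ by its powers shows that
$$\|F*K_\ell\|_1\le C_{i,m}R^{-i}(R|v\cdot e|)^{-m}\|\partial_e^i\partial_v^mF\|,\tag{4.19}$$
where the last norm is the total variation. The choice $v=e$ proves the second estimate.

For the third, let $\alpha_\ell$ be the sine of the angle between $e$ and the normal to $P$. Take $v$ parallel to $P$ with $|v\cdot e|=\alpha_\ell$. Use (4.19) when $\alpha_\ell sR\ge C_5$, and the trivial bound otherwise. This gives
$$\big\|(w\,\mathcal H^n|_P)*K_\ell\big\|_1\le Cs^n(1+\alpha_\ell sR)^{-d}.$$
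For $t\ge1$, at most $C(t\lambda/s)^n$ directions have $\alpha_\ell sR\le t$. The sum over $\ell$ is therefore at most $C\lambda^n$, and (4.18) applies.

For the fourth estimate, repeat this argument with $P=\partial\mathbb H$ and one derivative $\partial_e$. The measure $\partial_e\partial_v^m(w\chi_{\mathbb H})$ has mass at most $C_ms^{n-m}$, so we gain a factor $R^{-1}$. □

The next lemma exploits the cancellation between nearby planes.

LEMMA 4.7. *Let $w$ be a bump at scale $s\in[1/R,\lambda]$, supported in a ball $B$ of radius $r\asymp s$. If $G$ is a real constant plus a signed sum of at most $2M$ indicators of half-spaces, then*
$$\|wG\|_*\le CRs^{-n}\|G\|_{L^1(2B)}.$$

**Proof.** Put $h=r^{-d}\|G\|_{L^1(2B)}$, so that the desired bound is $CRsh$. Write
$$G=c_G+\tfrac12\sum_l\operatorname{sgn}L_l,$$
with $L_l$ affine and $|\nabla L_l|=1$. We use induction on the number of terms. If no plane $\{L_l=0\}$ meets $B$, then $G$ equals on $B$ a constant of size at most $Ch$. Lemma 4.6 and $Rs\ge1$ then give the result.

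Otherwise, assume that $\{L_1=0\}$ meets $B$, and put
$$\delta=\min\Big\{1,\ \min_{l>1}r^{-1}\sup_{2B}|L_1+L_l|\Big\},\qquad S=\{L_1=0\}\cap\tfrac32B.$$
We claim that $\delta\le Ch$.

Call $l$ *opposite* if $\nabla L_l\cdot\nabla L_1\le0$. The disc $S$ has radius at least $r$, so the component of $\nabla L_l$ parallel to $S$ has length at most $r^{-1}\sup_S|L_l|$. For opposite $l$, it follows that
$$\delta r\le\sup_{2B}|L_1+L_l|\le C\sup_S|L_l|.$$
Hence, for a small $c>0$, all opposite $l$ satisfy $|L_l|>c\delta r$ on a common subset of at least half of $S$.

Consider the normal segments of length $2c\delta r$ centered at the points of this subset, oriented by $\nabla L_1$. On each of them the opposite terms are constant, the others are nondecreasing, and the first jumps by one at the center. So $|G|\ge1/2$ on at least half of each segment. This proves the claim.

If $\delta=1$, then $h\ge c$ and $|c_G|\le Ch$, and we can estimate each term separately by Lemma 4.6. If $\delta<1$, let the minimum be attained at $l=2$, and put $L^t=tL_1-(1-t)L_2$. Then $|\nabla L^t|\ge1/2$ for $0\le t\le1$, and
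$$G_0:=\tfrac12(\operatorname{sgn}L_1+\operatorname{sgn}L_2)=\int_0^1\frac{L_1+L_2}{|\nabla L^t|}\,\mathcal H^n|_{\{L^t=0\}}\,dt.$$
The function $w(L_1+L_2)$ is $\delta r$ times a bump, so Lemma 4.6 gives $\|wG_0\|_*\le CR\delta r\le CRsh$. Also $\|G_0\|_{L^1(2B)}\le C\delta r^d\le Chr^d$. The induction hypothesis, applied to $G-G_0$, completes the proof. □

**4.6. Proof of Theorem 3.4.** For bounded $j$, (F2) and (F3) bound the $\ell^1$ norm of the coefficients by $C\|f\|_1$. So let $j$ be large. We treat $f=f_1\chi_E$; the term $f_0$ is handled in the same way, with $\chi_E$ and all $g_Q$ replaced by $1$.

Let $\{w_Q:Q\in\mathcal Q(s)\}$ be a partition of unity by bumps supported in the cubes $2Q$. Let $T_Q$ be the first order Taylor polynomial of $f_1$ at $x_Q$. With $g_Q$ from Theorem 3.3, put
$$F_s=\sum_{Q\in\mathcal Q(s)}w_QT_Qg_Q.$$
This sum has $O(s^{-d})$ nonzero terms and is uniformly bounded. Theorem 3.3 and Taylor's formula give
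$$\|f-F_s\|_1+\|f-F_s\|_2^2\le C_\eta s^{2-\eta}.\tag{4.20}$$
Decompose
$$f=F_\lambda+\sum_{1/R\le s\le\lambda}\Delta_s\qquad(s\text{ dyadic}),$$
where $\Delta_s=F_{s/2}-F_s$ for $s>1/R$, and $\Delta_{1/R}=f-F_{1/R}$.

At most $C\lambda^{-n}$ terms of $F_\lambda$ have nonconstant $g_Q$. Since $\lambda R\ge R^{1/3}$, Lemma 4.6 with $m$ large gives
$$\|F_\lambda\|_*\le C\lambda^{-n}+C\lambda^{-d}(\lambda R)^{-m}\le C\lambda^{-n}.$$
Each coefficient of $F_\lambda$ is at most $CV^{1/2}$. Hence
$$\sum_{\mu\in\mathcal I_j}|\langle F_\lambda,\psi_\mu\rangle|^{p_d}\le CV^{p_d/2}\lambda^{-n}\le C.\tag{4.21}$$

Next we show that
$$\|\Delta_s\|_*\le C_\eta R\,s^{3-d-\eta}.\tag{4.22}$$
For $s=1/R$, this follows from (4.20) and the first estimate of Lemma 4.6. For $s>1/R$, write
$$\Delta_s=\sum_{Q,Q'}w_Qw_{Q'}T_Q\,(g_{Q'}-g_Q)+\sum_{Q,Q'}w_Qw_{Q'}(T_{Q'}-T_Q)\,g_{Q'},$$
where $Q\in\mathcal Q(s)$, $Q'\in\mathcal Q(s/2)$ and $2Q\cap2Q'\neq\emptyset$. Each cube occurs in boundedly many pairs, and $2B_{Q'}\subset3B_Q$. By Lemma 4.7 with $B=B_{Q'}$, and Theorem 3.3, the first sum contributes at most $C_\eta Rs^{-n}s^{2-\eta}$. In the second sum, $w_Qw_{Q'}(T_{Q'}-T_Q)$ is $s^2$ times a bump. By Lemma 4.6, that sum contributes at most $Cs^{2-d}\le CRs^{3-d}$. This proves (4.22).

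For $1\le p\le2$, Hölder's inequality gives $\sum|c_\mu|^p\le(\sum|c_\mu|)^{2-p}(\sum|c_\mu|^2)^{p-1}$. Using (4.22), (4.20) and $V^{1/2}\asymp R^{-d/3}$, we obtain
$$\sum_{\mu\in\mathcal I_j}|\langle\Delta_s,\psi_\mu\rangle|^{p_d}\le C_\eta\big(R^{1-d/3}s^{3-d-\eta}\big)^{3/d}\big(s^{2-\eta}\big)^{(d-3)/d}=C_\eta(Rs)^{-(d-3)/d}s^{-\eta}\le C_\eta R^\eta.$$
There are at most $2j+1$ values of $s$. Since $p_d\ge1$ and $\eta$ is arbitrary, the theorem follows from (4.21) and the triangle inequality. □

## 5. Discussion and Extensions.

**5.1. Optimal Approximation Rates.** Theorem 3.3 yields an adaptive scheme in the spirit of wedgelets [7].

COROLLARY 5.1. *For every $\eta>0$, the sets $E\in\mathcal S_d(A)$ can be encoded with $N$ bits so that $\chi_E$ is recovered with squared $L^2$ error at most $C_\eta N^{-2/(d-1)+\eta}$.*

**Proof.** Approximate $\chi_E$ by $\sum_Q\chi_Qg_Q$. For each heavy cube, record its position, the constant and signs in $g_Q$, and the planes to accuracy $s^2$. This takes $O(s^{-n}\log(2/s))$ bits and adds $O(s^2)$ to the squared error.

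If $c_0$ was chosen small enough, (4.17) shows that adjacent light cubes carry the same constant. Along each row of cubes these constants start at zero, and they are determined by one further bit after each heavy cube. The total squared error is at most $C_\eta s^{2-\eta}$, and the result follows. □

The exponent $2/(d-1)$ is the one familiar from $C^2$ boundaries. For a frame, it would correspond to coefficients in $\ell^p$ for all $p>2-4/(d+1)$. The next theorem rules this out for $d\ge4$. It assumes no structure on the frame and no restriction on the search depth.

THEOREM 5.2. *Let $d\ge3$, let $A$ be sufficiently large in terms of $d$, and let $\{\phi_i\}$ be any frame of $L^2(\mathbb R^d)$. If $p>0$ and*
$$\sup_{E\in\mathcal S_d(A)}\sum_i|\langle\chi_E,\phi_i\rangle|^p<\infty,\tag{5.1}$$
*then $p\ge\min\{2-3/d,\ 2-4/(d+2)\}$.*

For $3\le d\le6$ this minimum is $p_d$, so the threshold in Theorem 3.1 is the best possible among all frames. Coefficient tails of order $N^{-\alpha}$ imply (5.1) for $p>2/(1+\alpha)$. Hence, for every frame,
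$$\alpha\le\max\{3/(2d-3),\ 2/d\}.$$
This bound is smaller than $2/(d-1)$ exactly when $d\ge4$.

**Proof.** We may assume $p<2$. Constants may now depend on $p$ and on the supremum in (5.1).

We use an elementary moment inequality. Let $X=\sum_k\varepsilon_kY_k$, where the random signs $\varepsilon_k$ and the variables $Y_k$ are all independent. Suppose that $|Y_k|\le t$ and $\mathbb E|X|^2\le Ct^2$. Expanding the fourth moment gives $\mathbb E|X|^4\le Ct^2\,\mathbb E|X|^2$. By Hölder's inequality,
$$\mathbb E|X|^2\le Ct^{2-p}\,\mathbb E|X|^p.\tag{5.2}$$

For $d=3$, we use a hypercube as in [8] and [11, Sec. 5.1]. On a face of a fixed cube, place about $h^{-2}$ disjoint smooth bulges $E_k$ of width $h$ and height $h^2$. The union of the cube with any subfamily lies in $\mathcal S_3(A)$. Apply (5.2) with $Y_k=\langle\chi_{E_k},\phi_i\rangle$ and $t=Ch^2$; its hypotheses hold by Bessel's inequality. Summing over $i$ and using the lower frame bound gives $h^2\le Ch^{2(2-p)}$. Thus $p\ge1$.

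Now let $d\ge4$. The asserted bound exceeds one, so we may assume $p\ge1$. Put
$$\gamma=\min\{2d/3,\ (d+2)/2\},\qquad t=h^\gamma,$$
with $h$ small. For $x\in\Omega=[1/4,3/4]^d$, let $I_x=x+[0,h]^d$ and $a_i(x)=\langle\chi_{I_x},\phi_i\rangle$. Young's inequality gives $\|a_i\|_2\le Ch^d$. Split $a_i=a_i'+a_i''$, where $a_i'=a_i\chi_{\{|a_i|\le t\}}$.

*Step 1: scattered small cubes.* Divide $\Omega$ into $K\asymp h^{2-d}$ congruent cubical cells, whose side $\varrho$ is much larger than $h$. Choose a point $x_k$ uniformly and independently in each cell.

The boundaries of the cubes $I_{x_k}$ have total curvature measure at most $CKh^{d-2}\le C$. A ball of radius $r\le\varrho$ meets boundedly many of them. In a ball of radius $r\in[\varrho,1]$, their area is at most $C(r/\varrho)^dh^n\le Cr^n$. So every union of these cubes lies in $\mathcal S_d(A)$.

Separating the signs and the parities of the cells, we can write $\sum_k\varepsilon_k\chi_{I_{x_k}}$ as a signed sum of $2^{d+1}$ indicators of such unions. Therefore
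$$\sum_i\mathbb E\Big|\sum_k\varepsilon_ka_i(x_k)\Big|^p\le C.$$
By Jensen's inequality, applied conditionally on the points $x_k$, the same holds with $a_i'$ in place of $a_i$. The corresponding second moments are $K|\Omega|^{-1}\|a_i'\|_2^2\le Ch^{d+2}\le Ct^2$. Thus (5.2) gives
$$\sum_i\|a_i'\|_2^2\le Ch^{d-2}t^{2-p}.\tag{5.3}$$

*Step 2: translates of a ball.* Let $\omega=\Delta^d\omega_0$, where $\omega_0\in C_c^\infty$ has integral one. Put $F=\chi_{B_{1/10}}*h^{-d}\omega(\cdot/h)$. The Fourier transform of the indicator of a ball is $O(|\xi|^{-(d+1)/2})$. Hence $|F|\le C$ and $|\hat F|^2\le Ch^{d+1}$.

For $z$ within $1/10$ of the center of $\Omega$, let
$$F_z=h^{-d}\int_\Omega F(x-z)\,\chi_{I_x}\,dx,\qquad c_i(z)=\langle F_z,\phi_i\rangle.$$
The function $F_z$ is a superposition of indicators of balls of radius $1/10$ in the unit cube, with weights of bounded total variation. By Minkowski's inequality, $\sum_i|c_i(z)|^p\le C$. The Bessel function asymptotics for the Fourier transform of the ball, used on a shell $c\le h|\xi|\le2c$, give $\|F_z\|_2^2\ge c'h$.

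Write $c_i=c_i'+c_i''$ according to the splitting of $a_i$. Then
$$|c_i''(z)|\le Ch^{-d}\|a_i\|_2^2/t\le Ch^{d-\gamma},\qquad\int|c_i'(z)|^2dz\le Ch^{1-d}\|a_i'\|_2^2,$$
the second estimate by Plancherel's theorem. The first estimate implies
$$|c_i|^2\le Ch^{(d-\gamma)(2-p)}|c_i|^p+4|c_i'|^2.$$
Sum over $i$, average over $z$, and use the lower frame bound and (5.3):
$$h\le Ch^{(d-\gamma)(2-p)}+Ch^{\gamma(2-p)-1}.$$
If $\gamma(2-p)>2$, both exponents exceed one, because $d-\gamma\ge\gamma/2$. This is impossible as $h\to0$. Hence $p\ge2-2/\gamma$, as asserted. □

**5.2. Extensions.** Since $\ell^p$ is a normed space for $p>p_d$, Theorems 3.1 and 3.2 hold on the $L^2$-closed absolutely convex hull of $\mathcal F_d(A)$. In particular, they cover data with finitely many phases, such as the chambers of a foam. By the layer cake formula, they also cover every function with values in $[0,1]$ whose superlevel sets belong to $\mathcal S_d(A)$.

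Three questions remain open. We do not know whether the factor $N^\eta$ in (1.2) can be replaced by a power of $\log N$; the compactness argument in Proposition 4.4 gives no explicit bound on $C_\eta$. For $d\ge7$, there is a gap between Theorems 3.1 and 5.2. Finally, Theorem 5.2 concerns the coefficients $\langle f,\phi_i\rangle$, and so does not decide what can be achieved in a redundant frame with freely chosen coefficients.

## REFERENCES

[1] W. K. Allard, *On the first variation of a varifold*, Ann. of Math. **95** (1972), 417–491.

[2] W. K. Allard, *An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled*, Proc. Sympos. Pure Math. **44** (1986), 1–28.

[3] K. A. Brakke, *The Motion of a Surface by Its Mean Curvature*, Princeton University Press, 1978.

[4] C. Brena, C. De Lellis and F. Franceschini, *$C^\infty$ rectifiability of stationary varifolds*, arXiv:2503.00649.

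[5] E. J. Candès and D. L. Donoho, *New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities*, Comm. Pure Appl. Math. **57** (2004), 219–266.

[6] J. Cheeger and A. Naber, *Quantitative stratification and the regularity of harmonic maps and minimal currents*, Comm. Pure Appl. Math. **66** (2013), 965–990.

[7] D. L. Donoho, *Wedgelets: nearly minimax estimation of edges*, Ann. Statist. **27** (1999), 859–897.

[8] D. L. Donoho, *Sparse components of images and optimal atomic decompositions*, Constr. Approx. **17** (2001), 353–382.

[9] A. Flinth and M. Schäfer, *Multivariate α-molecules*, arXiv:1504.06976.

[10] K. Guo and D. Labate, *Optimally sparse multidimensional representation using shearlets*, SIAM J. Math. Anal. **39** (2007), 298–318.

[11] K. Guo and D. Labate, *Optimally sparse representations of 3D data with $C^2$ surface singularities using Parseval frames of shearlets*, SIAM J. Math. Anal. **44** (2012), 851–886.

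[12] J. Hirsch and L. Spolaor, *Dimension of the singular set for 2-valued stationary Lipschitz graphs*, preprint.

[13] C. O. Kiselman, *The partial Legendre transformation for plurisubharmonic functions*, Invent. Math. **49** (1978), 137–148.

[14] R. Kusner, *Comparison surfaces for the Willmore problem*, Pacific J. Math. **138** (1989), 317–345.

[15] G. Kutyniok, J. Lemvig and W.-Q Lim, *Optimally sparse approximations of 3D functions by compactly supported shearlet frames*, SIAM J. Math. Anal. **44** (2012), 2962–3017.

[16] E. Kuwert and R. Schätzle, *Removability of point singularities of Willmore surfaces*, Ann. of Math. **160** (2004), 315–357.

[17] U. Menne, *Second order rectifiability of integral varifolds of locally bounded first variation*, J. Geom. Anal. **23** (2013), 709–763.

[18] J. H. Michael and L. M. Simon, *Sobolev and mean-value inequalities on generalized submanifolds of $\mathbb R^n$*, Comm. Pure Appl. Math. **26** (1973), 361–379.

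[19] OpenAI, *Almost-everywhere regularity of stationary integral varifolds*, preprint (2026), github.com/openai/math.

[20] R. Schätzle, *Quadratic tilt-excess decay and strong maximum principle for varifolds*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **3** (2004), 171–231.

[21] L. Simon, *Existence of surfaces minimizing the Willmore functional*, Comm. Anal. Geom. **1** (1993), 281–326.
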